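# ATTRACTING CYCLES AND UNIVERSALITY OF THE FULL-STEP NEWTON METHOD FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The non-local behaviour of the primal-dual Newton method for linear programming is investigated when unit steps are taken, without a ratio test. An open set of non-degenerate problems is constructed for which the method, started on the central path, converges to a cycle of period 18, although the underlying equations have only real, simple roots. The method is also shown to be universal: any continuous map that takes a compact subset of Euclidean space into its interior is reproduced, to any prescribed accuracy, by an affine image of a power of the Newton map of a suitable problem. In particular, the iteration can be robustly chaotic. The problems obtained are large, and the iterates leave the positive orthant.

## INTRODUCTION

Primal-dual methods of linear programming (LP) apply Newton's method to the optimality conditions [1]. With short steps from a well-centred point, the pure Newton direction already gives a polynomial algorithm [2]. Evtushenko, Zhadan and Cherenkov [3] examined this direction under several step rules. For unit steps they obtained a non-local result [3, Theorem 4]: in a non-degenerate problem, two iterations suffice if the initial primal vector has the same zeros as the solution and the corresponding dual slacks are non-zero. No sign conditions are needed. This raises the question of what the unit-step method does from other initial points.

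It cannot always find the optimum, since every primal-dual basic pair, feasible or not, satisfies the same equations. One might still expect it to find some basic pair from almost every real point. For a non-degenerate problem all the complex roots of the equations are real and simple, and for polynomials in one variable this property implies convergence almost everywhere, by Barna's theorem [4].

Failure on open sets is known for several general root-finding methods [5]–[7], and the dynamics of Newton's method for two quadratic equations is studied in [8]. In LP, however, the non-linear equations are products of real affine functions tied together by an orthogonality relation, and I know of no earlier attracting cycle in this setting. The chaos found in affine-scaling methods [9, 10] concerns different, interior iterations.

This paper shows that the structure of LP does not simplify the dynamics. Theorem 1 gives an open set of problems on which the method converges to a cycle from a perfectly centred point. Theorem 2 shows that it can approximate any continuous map taking a compact set into its interior.

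The proof uses additional variables and constraints as a feedback controller. Stabilizing an unstable cycle by feedback [11] and approximating systems by polynomial responses with fading memory [12] are established ideas. Theorem 2 is in the spirit of Smale's theorem on competing species [13]. The main work is to build the controller out of Newton's iteration itself, without introducing new instabilities.

## 1. STATEMENT OF THE PROBLEM, REDUCTION TO A CENTRAL INITIAL POINT

Let $A$ be a real $m\times n$ matrix, and consider the problems

$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top u: v=c-A^\top u\ge0\}.\tag{1.1}$$

Products and quotients of vectors are componentwise, and $e$ is the vector of ones. Put

$$z=(x,u),\qquad F(z)=(xv,\ Ax-b),\qquad W(z)=F'(z).\tag{1.2}$$

A point is *regular* if $W(z)$ is non-singular. The Newton map $z^+=\mathcal N(z)=z-W^{-1}(z)F(z)$ is then given by

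$$vx^++xv^+=xv,\qquad Ax^+=b.\tag{1.3}$$

The method of [3] changes $x$ by $\tau(x^+-x)$ and $u$ by $\alpha(u^+-u)$. Unless otherwise stated, $\tau=\alpha=1$.

We call a problem *non-degenerate* if any $m$ columns of $A$ form a basis and, for every basis, the basic primal variables and non-basic dual slacks are non-zero. The roots of $F$ are then the $\binom nm$ basic pairs, and all are regular.

We call a problem *normalized* if $\operatorname{rank}A=m<n$, $b=Ae$ and $c=e$. Its point $z_c=(e,0)$ has $x=v=e$, so it is strictly feasible, regular and on the central path. Normalized problems are non-degenerate for an open dense set of matrices $A$.

The following terms apply to any square polynomial system. The *multipliers* of a cycle of regular points are the eigenvalues of the derivative of its return map. The cycle is *attracting* if they all have modulus less than one. A *trap* is a compact set $\Omega$ of regular points such that $\mathcal N(\Omega)\subset\operatorname{int}\Omega$. Every attracting cycle lies in a trap. For a quadratic system, the linearization of the iteration is

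$$W_k\,\delta z_{k+1}=(W_k-W_{k+1})\,\delta z_k,\qquad W_k=W(z_k).\tag{1.4}$$

We use three standard facts.

(a) Newton's method is invariant under invertible affine changes of the variables and invertible linear combinations of the equations.

(b) Linear equations hold exactly after one step, and on their solution set the method coincides with Newton's method for the remaining equations. They can therefore be eliminated. An attracting cycle of the reduced system is attracting for the full system, and a slightly thickened trap is a trap.

(c) Traps persist under small perturbations of the map. An attracting cycle, together with a neighbourhood in its basin, persists under small $C^1$ perturbations.

Until the last step of each construction, we ignore the signs of the variables. The next lemma, a variant of the usual initialization by artificial variables (cf. [1]), justifies this.

**Lemma 1.** *Let $\Omega$ be a trap for a system* (1.2), *let $\bar z\in\mathcal N^2(\Omega)$, and let $\rho>0$. There are a normalized problem with Newton map $\hat{\mathcal N}$, a trap $\hat\Omega$ containing $\hat{\mathcal N}(z_c)$ in its interior, and affine maps $\pi,\jmath$ such that*

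$$\pi\jmath=\mathrm{id},\qquad \jmath\Omega\subset\hat\Omega,\qquad\pi\hat\Omega=\Omega,\qquad\|\pi\hat{\mathcal N}-\mathcal N\pi\|<\rho\ \text{ on }\hat\Omega.$$

*If $\bar z$ lies on an attracting cycle, then $\hat{\mathcal N}(z_c)$ lies on an attracting cycle of the same period.*

**Proof.** By (1.3), $x^+v^+=(x^+-x)(v^+-v)$, and the two differences are orthogonal when $Ax=b$. Hence $A\bar x=b$ and $\bar x^\top\bar v=0$. By regularity, no pair $(\bar x^i,\bar v^i)$ is zero.

Fix $\mu>0$ larger than all the numbers $4\bar x^i\bar v^i$. Let $\tilde x^i$ be a non-zero real root of $\bar v^it^2-\mu t+\mu\bar x^i=0$, and put $\tilde v^i=\mu/\tilde x^i$. Then

$$\tilde v\bar x+\tilde x\bar v=\tilde x\tilde v=\mu e.$$

Thus $\Delta x=\tilde x-\bar x$ and $\Delta v=\tilde v-\bar v$ satisfy $\Delta x^\top\Delta v=\bar x^\top\bar v=0$.

Introduce $x',x''\in\mathbb R^l$ and the constraints

$$Ax-l^{-1}(e^\top x')A\Delta x=b,\qquad x''+l^{-1}\Delta v^\top(x-\bar x)\,e=\mu e.$$

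Choose the costs so that the dual slacks of $x$ and $x'$ are

$$v=c-A^\top u+l^{-1}(e^\top v'')\Delta v,\qquad v'=\bigl[\mu+l^{-1}(A\Delta x)^\top(u-\bar u)\bigr]e,$$

where $v''$ is the slack of $x''$. In the coordinates $(x,x',x'',u,v'')$, the two points

$$(\tilde x,e,\mu e,\bar u,e),\qquad(\bar x,0,\mu e,\bar u,0)\tag{1.5}$$

satisfy the linear constraints and are related by (1.3). At the first point, all complementary products equal $\mu$. Divide every primal variable and every slack by its value there, and shift and rescale the dual variables. This gives a normalized problem in which the first point is $z_c$. We keep the old coordinates.

Choose $l$ so large that $l^{-1}|\Delta v^\top(x-\bar x)|$ and $l^{-1}|(A\Delta x)^\top(u-\bar u)|$ are less than $\mu/5$ on $\Omega$. Define $\hat\Omega$ by

$$(x,u)\in\Omega,\qquad\|x''-\mu e\|_\infty\le\mu/5,\qquad\|x'\|_\infty,\ \|v''\|_\infty\le\varepsilon.$$

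Let $\pi$ be the projection onto $(x,u)$, and put $\jmath(x,u)=(x,0,\mu e,u,0)$.

The points of $\hat\Omega$ with $x'=v''=0$ are regular. At these points $\pi\hat{\mathcal N}=\mathcal N\pi$, and $\hat{\mathcal N}$ does not depend on $x''$. For small $\varepsilon$, continuity gives the required estimate and shows that the images satisfy the first two conditions strictly. Moreover,

$$x'^{+}=x'(e-v'^{+}/v'),\qquad v''^{+}=v''(e-x''^{+}/x''),$$

and the factors in brackets have components of modulus at most $1/2$. Hence $\hat\Omega$ is a trap, and the second point of (1.5) is in its interior. These formulae also make the linearization along a cycle block triangular, with all the new multipliers inside the unit circle. $\square$

## 2. A BLOCK OF TWO VARIABLES AND ITS RESPONSES

From now on $P=18$. Let $q(u)=q^0-a^\top u$ be an affine function, and let $s\ne0$. Add to the dual problem a variable $y$, the objective term $sy$, and the two constraints $q\pm y/\sqrt5\ge0$. The new primal equation says that the two new primal variables have the form $s(p\mp\sqrt5)/2$.

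By (a) and (b), the effect on (1.2) is to add $spa$ to $Ax$ and to append the equations

$$pq=y,\qquad py=5q.\tag{2.1}$$

We call this block a *cell* with *input* $q$ and *weight* $s$. Its Newton equations are

$$y_{k+1}=p_kq_{k+1}+q_k(p_{k+1}-p_k),\qquad 5q_{k+1}=p_ky_{k+1}+y_k(p_{k+1}-p_k).\tag{2.2}$$

Given the inputs, they determine $(p_{k+1},y_{k+1})$ whenever $y_k+p_kq_k\ne0$. With $r_k=y_k/q_k$ and $\lambda_k=q_{k+1}/q_k$, they become

$$r_{k+1}=\frac{5+r_kp_k}{r_k+p_k}=r_k+\frac{5-r_k^2}{r_k+p_k},\qquad p_{k+1}=(1-\lambda_k)p_k+\lambda_kr_{k+1}.\tag{2.3}$$

A cell can forget its past. A step with $\lambda=5$ takes $(r,p)=(5,5)$ to $(3,-5)$, and a step with $\lambda=1$ takes it back. For fixed inputs,

$$\delta r_{k+1}=\frac{(p_k^2-5)\,\delta r_k+(r_k^2-5)\,\delta p_k}{(r_k+p_k)^2}.$$

Every step with $\lambda=1$ produces a variation proportional to $(1,1)$. The two steps just described send

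$$(1,1)\mapsto(2/5,-2)\mapsto(0,0).\tag{2.4}$$

Thus, along this orbit, three consecutive steps with $\lambda=1,5,1$ have zero derivative.

A *regime* is a real $P$-periodic solution of (2.2), with $q_k\ne0$ and $y_k+p_kq_k\neq0$, for which any $P$ consecutive steps have zero derivative with respect to $(p,y)$. A shift in time of a regime is a regime.

Perturb the inputs of a regime to $q_k+t\varphi_k$, and expand $(p_k,y_k)$ in powers of $t$. The coefficients of each positive order satisfy the linearized recursion, with a forcing term determined by $\varphi$ and the lower orders. First-order coefficients therefore lose all dependence on the initial perturbation after $P$ steps, and second-order coefficients after $2P$ steps.

For $i=0,1,2$, the coefficient of $t^i$ in $p_k$ is then a homogeneous polynomial $R_k^i(\varphi)$ of degree $i$ in $\varphi_{k-2P},\dots,\varphi_k$. We call the periodic family $R^i=(R^i_k)$ the *response of order $i$*. Let $\mathcal R_i$ be the linear span of these responses over all regimes. This space is finite-dimensional, and hence closed.

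**Lemma 2.** *Fix a residue $l$ modulo $P$. For $i=0,1,2$, the space $\mathcal R_i$ contains the family equal to $(\varphi_{k-1})^i$ when $k\equiv l$ and to zero otherwise. The space $\mathcal R_1$ also contains the family equal to $\varphi_k$ when $k\equiv l$ and to zero otherwise.*

**Proof.** It suffices to treat $l=3$. Fix $\beta>\gamma>1$ and put $\sigma=5^{-5}$. For small $\varepsilon>0$, take

$$(q_0,\dots,q_7)=\Bigl(1,\ \varepsilon^{-3},\ \beta,\ \gamma,\ \gamma(1-\varepsilon),\ \gamma(1-\varepsilon)^2,\ \frac{\sigma}{1-\theta\varepsilon},\ \sigma\Bigr).$$

Continue with $\lambda_7,\dots,\lambda_{17}=1,5,1,\dots,5,1$, so that $q_{18}=1$.

Start from $(r_0,p_0)=(5,5)$. Then $r_1=3$ and $p_1=5-2\varepsilon^{-3}$. For bounded $\theta$, the factors $1-\lambda_k$, $1\le k\le6$, are

$$1-\beta\varepsilon^3,\quad1-\gamma/\beta,\quad\varepsilon,\quad\varepsilon,\quad1-\sigma/\gamma+O(\varepsilon),\quad\theta\varepsilon.\tag{2.5}$$

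Induction in (2.3) shows that $p_1,p_2,p_3$ have exact order $\varepsilon^{-3}$, that $p_4$ has exact order $\varepsilon^{-2}$, and that $p_5,p_6$ have exact order $\varepsilon^{-1}$. Also $r_k=3+O(\varepsilon)$ for $1\le k\le7$, and

$$p_7=3-2\theta(1-\gamma/\beta)(1-\sigma/\gamma)+O(\varepsilon).$$

By the intermediate value theorem we can choose $\theta=\theta(\varepsilon)$, with a finite positive limit, so that $5+r_7p_7=5(r_7+p_7)$. Then $(r_7,p_7)\to(3,-5)$, and $(r_8,p_8)=(5,5)$ exactly.

The state now alternates between $(5,5)$ and $(3,-5)$ until time 18, so the solution is periodic. Any 18 consecutive steps contain one of the triples $9,10,11$ and $13,14,15$, modulo 18. By (2.4), we have a regime.

Now perturb the inputs, with $|\varphi_k|\le1$. The first triple removes the dependence on the earlier state to first order, and the second removes it to second order. Hence the Taylor polynomial of degree two of the state at times divisible by 18 does not depend on $\varepsilon,\beta,\gamma$. To calculate the responses, we start at time zero from this polynomial.

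Let $t$ be complex, with $|t|\le\varkappa\varepsilon$. The number $p_1$ and the factors (2.5) change by relative amounts $O(\varkappa)$. For a sufficiently small constant $\varkappa$, the orders found above are unchanged, and $(r_7,p_7)$ stays near $(3,-5)$. All the states up to time 18 are therefore analytic in this disc, and uniformly on it

$$p_k=p_1\prod_{j=1}^{k-1}(1-\lambda_j)+O(1)\quad(1\le k\le6),\qquad p_k=O(1)\quad(7\le k\le18).$$

By Cauchy's estimates, the $O(1)$ terms contribute $O(\varepsilon^{-2})$ to the Taylor coefficients of order at most two. Consequently $\varepsilon^3R_k^i$ tends, as $\varepsilon\to0$, to the coefficient of $t^i$ in the function $\pi_k$ given by

$$\begin{aligned}
\pi_1=\pi_2&=G, & \pi_3&=G\Bigl(1-\frac{\gamma+t\varphi_3}{\beta+t\varphi_2}\Bigr),\\
\pi_4&=Gt(\varphi_3-\varphi_4)\Bigl(\frac1{\gamma+t\varphi_3}-\frac1{\beta+t\varphi_2}\Bigr), & \pi_5&=\pi_4\,\frac{t(\varphi_4-\varphi_5)}{\gamma+t\varphi_4},\\
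\pi_6&=\pi_5\Bigl(1-\frac{\sigma+t\varphi_6}{\gamma+t\varphi_5}\Bigr), & \pi_7&=\dots=\pi_{18}=0.
\end{aligned}$$

Here $G=(r_1-p_0)/(1+t\varphi_0)$ is independent of $\beta,\gamma$, and $G(0)=-2$.

For each $i$, the limiting family is a Laurent polynomial in $\beta,\gamma$ whose values on an open set belong to $\mathcal R_i$. Each of its coefficients therefore belongs to $\mathcal R_i$.

A positive power of $\gamma$ occurs only in $\pi_3$. The coefficient of $\gamma\beta^{-i-1}$ is thus $2(-\varphi_2)^i$ at $k=3$ and zero elsewhere. This proves the first assertion. For $i=1$, the sum of the coefficients of $\beta^{-1}\gamma^0$ and $\beta^0\gamma^{-1}$ is $2\varphi_3$ at $k=3$ and zero elsewhere. This proves the second. $\square$

**Lemma 3.** *Let $Q_k$ be quadratic forms and $V_k$ polynomials of degree at most three on a Euclidean space, both $P$-periodic in $k$. There are finitely many regimes, indexed by $\nu$, together with orders $i_\nu\le2$, vectors $g_\nu$ and numbers $s_\nu\ne0$, such that for every sequence $h=(h_k)$*

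$$f_k:=\sum_\nu s_\nu g_\nu R_{\nu,k}^{i_\nu}(g_\nu^\top h)=\nabla Q_k(h_k)+\nabla V_{k-1}(h_{k-1}).\tag{2.6}$$

*If the $V_k$ are quadratic forms, all the $i_\nu$ can be taken equal to one.*

**Proof.** A homogeneous polynomial of degree $i+1$ is a linear combination of powers $(g^\top h)^{i+1}$. The gradient of such a power is a multiple of $g(g^\top h)^i$. Apply Lemma 2 to each term and each residue. $\square$

Formula (2.6) supplies only gradients, but auxiliary variables remove this restriction. Let $\chi=(\omega,\xi)$, where the block $\omega$ may be absent. Let $\Phi_k=(\Phi_k^\omega,\Phi_k^\xi)$ be a $P$-periodic sequence of polynomial maps, of degree at most two, of the space of $\chi$ into itself.

Put $h=(\chi,\zeta^0,\dots,\zeta^{P-1})$, where each $\zeta^l$ has the dimension of $\chi$ and superscripts are taken modulo $P$. Choose

$$2Q_k=\|\zeta^k-\chi\|^2+\sum_{l\ne k}\|\zeta^l\|^2-\|\xi\|^2,\qquad V_k=\chi^\top\Phi_k(\zeta^k).\tag{2.7}$$

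The $\xi$- and $\zeta$-components of $f_k$ vanish if and only if

$$\zeta_k^k=\chi_k,\qquad \xi_k=\Phi_{k-1}^\xi(\zeta_{k-1}^{k-1}),\qquad\zeta_k^{k-1}=-\Phi_{k-1}'(\zeta_{k-1}^{k-1})^\top\chi_{k-1},\tag{2.8}$$

and the other $\zeta_k^l$ are zero. In that case

$$f_k^\omega=\Phi_{k-1}^\omega(\zeta_{k-1}^{k-1}).\tag{2.9}$$

Thus $\chi$ is copied at one step, and the map is applied to the copy at the next.

## 3. CYCLES IN PROBLEMS WITH ONE CONSTRAINT

The cells need periodic inputs. We obtain them from unstable cycles of problems on a simplex.

**Lemma 4.** *There is a non-empty open set $\mathcal O\subset\mathbb R^P$ such that each $(u_0,\dots,u_{P-1})\in\mathcal O$ is the dual sequence of a regular cycle of a problem with $m=1$, $n=P$, $A=e^\top$, $b=1$. These cycles have the following properties:*

1. *the vectors $v_k$ have no zero components, and $\eta_k=e-v_{k+1}/v_k$ satisfy $\prod_{k=0}^{P-1}\eta_k=e$;*
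2. *the number $1$ is not a multiplier;*
3. *any given complex number $\Lambda\ne0$ is a multiplier only on a nowhere dense subset of $\mathcal O$.*

**Proof.** Take indices modulo $P$, and put

$$\mu_k=u_{k+1}-u_k,\qquad\Pi=\prod_k\mu_k,\qquad f(t)=\prod_k(t-u_k)-\Pi.$$

We take $\mathcal O$ to be a small neighbourhood of

$$(0,\varepsilon,2,3,\dots,17),\tag{3.1}$$

where $\varepsilon<0$ is close to zero. At this point $\Pi=-17\varepsilon(2-\varepsilon)>0$, so $f(0)<0<f(\pm1)$. Hence $f$ has two roots in $(-1,1)$, as well as one near each of $2,\dots,17$.

Let $c$ be the vector of these distinct real roots, and put $v_k=c-u_ke$. Then $\eta_k=\mu_ke/v_k$, and property 1 holds. Define a periodic sequence by

$$x_{k+1}=\eta_kx_k,\qquad e^\top x_k=1.\tag{3.2}$$

For $1\le k\le P$, the ratio $x_k^i/x_P^i$ prescribed by the recursion is a polynomial in $c^i$ of exact degree $P-k$. The $P$ normalizations therefore form a non-singular linear system for $x_P$. Equations (3.2) are equivalent to (1.3). The cycle is regular because $e^\top(x_k/v_k)=1/\mu_k\ne0$.

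We next check that $x_0$ has no zero components. The functions $\Gamma_k(t)=\sum_i x_k^i/(c^i-t)$ satisfy

$$\mu_k\Gamma_k(t)=1+(t-u_k)\Gamma_{k+1}(t).\tag{3.3}$$

Going once round the cycle gives $\Gamma_0=-N/f$, where

$$N(t)=\sum_{j=0}^{17}\ \prod_{l<j}(t-u_l)\prod_{l>j}\mu_l.$$

Set $\varepsilon=0$ and $t=u_k$. The term $j=0$ equals $-34$, and all terms with $j\le16$ are non-positive. The term $j=17$ is non-zero only when $k=17$, and then the term $j=16$ is $-17$ times it. Hence $N$ is negative at all the limiting roots of $f$. For small $\varepsilon$, every $c^i$ is therefore a pole of $\Gamma_0$, that is, $x_0^i\ne0$.

To prove property 2, consider a periodic solution of (1.4). Since $x_0^i\ne0$, the variation of $\prod_k\eta_k^i$ is zero for every $i$. Thus the variation $\delta f$, a polynomial of degree less than $P$, vanishes at every $c^i$ and is zero. Evaluating it at $u_k$, we find

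$$\delta u_k=-\delta\Pi/d_k,\qquad d_k=\prod_{l\ne k}(u_k-u_l).$$

It follows that

$$\delta\Pi\Bigl(1+\sum_k d_k^{-1}\,\partial\Pi/\partial u_k\Bigr)=0.$$

At (3.1) the bracket is asymptotic to $-68/(17!\,\varepsilon)$, so it is non-zero. Hence $\delta u_k=0$ for all $k$, and the non-singularity of (3.2) gives $\delta x_k=0$.

It remains to prove property 3. After two steps, all iterates lie in the subspace $e^\top x=1$, $u=c^\top x$, so the non-zero multipliers can be calculated there. In the coordinates $\delta x/x$, taken modulo $e$, the derivative of step $k$ is

$$I+a_kb_k^\top,\qquad a_k=e/v_k,\qquad b_k=x_kv_k.$$

These matrices fix $e$ and have determinant two. The traces of the powers of their product are polynomials in the numbers

$$C_{kl}=b_k^\top a_l=1+(u_l-u_k)\Gamma_k(u_l).$$

The same is therefore true of the coefficients of its characteristic polynomial $\Theta(\Lambda;u)$. Formula (3.3) determines $\Gamma_k(u_l)$ backwards from $\Gamma_l(u_l)=1/\mu_l$. Thus $\Theta$ extends to a rational function of $u$, defined wherever all $\mu_k\ne0$. It suffices to show that this function is not identically zero when $\Lambda\ne0,1$.

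Take $u$ of period three. By (3.3), $C_{kl}$ then depends only on the residues of $k,l$ modulo three, and

$$C_{kk}=1,\qquad C_{k,k+1}=2+\frac{\mu_k}{\mu_{k+1}},\qquad C_{k,k+2}=1+\frac{\mu_{k+2}^2}{\mu_k\mu_{k+1}}.$$

To calculate $\Theta$ we may use any vectors with these scalar products. Take the coordinate vectors of $\mathbb R^3$ for the $a_k$, and the rows of this $3\times3$ matrix for the $b_k$, padded with zeros. The product becomes $M^6\oplus I_{15}$, where $M$ is the product of three factors.

We have $\det M=8$. Also, $M$ fixes $(\mu_1,\mu_2,\mu_0)^\top$, since this vector is orthogonal to each $b_k$. As $\mu_0\to0$ with $\mu_1=1$,

$$\operatorname{tr}M=6+C_{01}C_{10}+C_{02}C_{20}+C_{12}C_{21}+C_{21}C_{10}C_{02}\sim-2\mu_0^{-2}.$$

The other two eigenvalues of $M$ therefore tend to zero and infinity. Hence $\Theta(\Lambda;u)\ne0$ for small $\mu_0$. $\square$

## 4. STABILIZATION OF A CYCLE

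We need the following consequence of the Hautus criterion (see [14]). Consider a real linear system

$$z^+=\mathsf Mz+\mathsf Bw,\qquad o=\mathsf Cz+\mathsf Dw,\tag{4.1}$$

with control $w$ and output $o$. Suppose that, for eigenvalues of modulus at least one, no right eigenvector of $\mathsf M$ is annihilated by $\mathsf C$ and no left eigenvector annihilates $\mathsf B$. Then there are real matrices $\mathsf K_1,\mathsf K_2$ such that $\mathsf M+\mathsf B\mathsf K_1$ and $\mathsf M+\mathsf K_2\mathsf C$ have spectral radius less than one. With the feedback

$$w=\mathsf K_1\hat z,\qquad\hat z^+=\mathsf M\hat z+\mathsf Bw+\mathsf K_2(\mathsf C\hat z+\mathsf Dw-o),\tag{4.2}$$

all solutions $(z,\hat z)$ tend to zero.

**Theorem 1.** *For some $m<n$ there is a non-empty open set of real $m\times n$ matrices for which the normalized problem is non-degenerate and the unit-step Newton iterates from $z_c$ are defined and converge to an attracting cycle of period 18. For each such matrix, convergence to a cycle of this period persists under sufficiently small changes of $b$, $c$ and the initial point, and for constant steps $\tau,\alpha$ sufficiently close to one.*

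**Proof.** *The initial problem.* Choose $P-1$ elements of $\mathcal O$ which, together with $e$, form a basis of $\mathbb R^P$. The direct sum of the corresponding problems has a cycle whose dual points $u_0',\dots,u_{P-1}'\in\mathbb R^{P-1}$ are affinely independent. By property 3 of Lemma 4, there is a second such sum, with dual points $u_k''$, which shares no non-zero multiplier with the first.

Take the direct sum of these two problems, with $u=(u',u'')$. There are a non-singular matrix $S$ and a vector $d$ such that $u_k''=Su_k'+d$. The function

$$\omega(u)=Hu-d,\qquad H=[-S\mid I],$$

vanishes on the cycle, and $H$ is injective on each of the two summands.

*The feedback.* Consider the controlled linearization

$$W_k\delta z_{k+1}=(W_k-W_{k+1})\delta z_k+(0,H^\top w_k),\qquad\omega_k=H\delta u_k.\tag{4.3}$$

Over one period it has the form (4.1), with $w=(w_0,\dots,w_{P-1})$ and $o=(\omega_0,\dots,\omega_{P-1})$. A left or right eigenvector with eigenvalue $\Lambda\ne0$ is supported in only one summand.

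Suppose that a right eigenvector gives zero output. Injectivity of $H$ on its summand gives $\delta u_k=0$ for all $k$. Then $\delta x_{k+1}=\eta_k\delta x_k$, so $\Lambda=1$, contrary to Lemma 4.

A left eigenvector $\ell$ generates a solution of

$$\psi_{k-1}^\top W_{k-1}=\psi_k^\top(W_k-W_{k+1}),\qquad\psi_{P-1}^\top W_{P-1}=\ell^\top,\qquad\psi_{k-P}=\Lambda\psi_k.$$

Write $\psi_k=(\psi_k^x,\psi_k^u)$. The condition $\ell^\top\mathsf B=0$ means that $H\psi_k^u=0$, and hence $\psi_k^u=0$, for all $k$. Then $\psi_{k-1}^xv_{k-1}=\eta_k\psi_k^xv_k$, which again forces $\Lambda=1$.

Thus the feedback (4.2) exists. Let $\xi$ consist of $\hat z$ and registers for the outputs of the current period. The feedback can then be written one step at a time as

$$w_k=\Phi_k^\omega(\omega_k,\xi_k),\qquad\xi_{k+1}=\Phi_k^\xi(\omega_k,\xi_k),\tag{4.4}$$

with linear $P$-periodic maps $\Phi_k$. All solutions of (4.3), (4.4) tend to zero.

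*Realization by cells.* Apply Lemma 3 to (2.7) with these maps. All the orders equal one. Add $\xi,\zeta^0,\dots,\zeta^{P-1}$ to the dual variables, extending $A$ and $b$ by zero rows. The vector $h=(\omega(u),\xi,\zeta)$ is an affine function of the dual variables. Denote its linear part by $\hat H$.

By affine independence, for each regime $\nu$ there is an affine function $q_\nu(u)$ whose values on the cycle are the inputs of that regime. Attach three cells with inputs

$$q_\nu(u)-j\,g_\nu^\top h,\qquad j=-1,0,1,$$

and weights $s_{\nu j}=s_\nu/2,\,-s_\nu,\,s_\nu/2$. Their coefficient vectors have the form $a_{\nu j}=a_\nu+j\hat H^\top g_\nu$, so that

$$\sum_js_{\nu j}a_{\nu j}=0,\qquad\sum_js_{\nu j}a_{\nu j}a_{\nu j}^\top=s_\nu\hat H^\top g_\nu g_\nu^\top\hat H.\tag{4.5}$$

Keep the old variables on their cycle, put $\xi=\zeta=0$, and let each cell follow its regime. By the first identity in (4.5), the contributions of the cells to the linear equations cancel. We obtain an exact periodic solution of the enlarged Newton equations.

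Consider any solution of the linearized equations. After $P$ steps, the variation of $p$ in each cell is its first-order response to the variation of its input. By the second identity in (4.5), the linear equations then read

$$A\,\delta x_k=\hat H^\top f_k,\tag{4.6}$$

where $f_k$ is (2.6) evaluated on $\delta h$. The new rows say that the $\xi$- and $\zeta$-components of $f_k$ vanish. By (2.8) and (2.9), the variations satisfy (4.3), (4.4) from the next step onwards. Hence $\delta z$ and $\delta\xi$ tend to zero. So do $\delta\zeta$ and the variations in the cells, which depend on finitely many of their recent values.

The periodic points are also regular. Indeed, a null vector of the Newton matrix is a solution of one linearized step with zero past. It satisfies (4.6) with $\delta h_{k-1}=0$, so (2.8) and (2.9) give $\delta\xi_k=0$ and $f_k^\omega=0$. Regularity of the old cycle gives $\delta z_k=0$, and then all the other components vanish.

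We have constructed an attracting cycle of period 18. By (b), it is an attracting cycle of a system (1.2). Lemma 1 gives a normalized problem in which $z_c$ is sent onto such a cycle. The remaining assertions follow from (c) and the density of non-degenerate problems. $\square$

## 5. REPRODUCING AN ARBITRARY MAP

The attracting cycle can now supply periodic inputs to further cells.

**Theorem 2.** *Let $\Psi:\mathbb R^d\to\mathbb R^d$ be continuous, let $K$ be a non-empty compact set with $\Psi(K)\subset\operatorname{int}K$, and let $\delta>0$. There are integers $m<n$ and $T\ge1$, a compact set $\Omega\subset\mathbb R^{n+m}$, an affine map $L:\mathbb R^{n+m}\to\mathbb R^d$, a continuous map $\iota:K\to\Omega$ with $L\iota=\mathrm{id}$, and a non-empty open set of $m\times n$ matrices, for each of which:*

1. *the normalized problem is non-degenerate;*
2. *$\Omega$ is a trap containing no root of $F$, and $\mathcal N(z_c)\in\operatorname{int}\Omega$;*
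3. *for every $z\in\Omega$,*

$$\operatorname{dist}(Lz,K)<\delta,\qquad\|L\mathcal N^T(z)-\Psi(Lz)\|<\delta.\tag{5.1}$$

*If $\Psi$ is a polynomial map of degree at most two, one can take $T=1$.*

**Proof.** *Reduction to a quadratic map.* Choose a polynomial map $\tilde\Psi$ within $\delta/2$ of $\Psi$ on $K$, with $\tilde\Psi(K)\subset\operatorname{int}K$. By computing its monomials one product at a time, write

$$\tilde\Psi=\Psi_T\circ\dots\circ\Psi_1,$$

where the $\Psi_j$ are maps of degree at most two between Euclidean spaces. If $\Psi$ itself has degree at most two, take $\tilde\Psi=\Psi$ and $T=1$.

Put $K_1=K$. Let $K_{j+1}$ be a closed neighbourhood of $\Psi_j(K_j)$, the neighbourhoods being so small that $\Psi_T(K_T)\subset\operatorname{int}K$. The map

$$\Phi(\xi^1,\dots,\xi^T)=\bigl(\Psi_T(\xi^T),\Psi_1(\xi^1),\dots,\Psi_{T-1}(\xi^{T-1})\bigr)$$

has degree at most two and takes $\hat K=K_1\times\dots\times K_T$ into its interior. The first block of $\Phi^T(\xi)$ is $\tilde\Psi(\xi^1)$. Let $L$ be the projection onto $\xi^1$.

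*A family of LP problems.* Take the problem constructed in Section 4, before the application of Lemma 1. Its attracting cycle has affinely independent dual points, so the functions $q_\nu(u)$ again exist for all regimes.

Apply Lemma 3 to (2.7) with $\chi=\xi$ and $\Phi_k=\Phi$, and add $h=(\xi,\zeta)$ as new dual variables. For each $\nu$, attach $i_\nu+1$ cells with inputs and weights

$$q_\nu(u)+t_jg_\nu^\top h,\qquad \frac{\varepsilon^4s_\nu}{t_j\prod_{l\ne j}(t_j-t_l)},\qquad t_j=(j+1)\varepsilon,\quad0\le j\le i_\nu.$$

Here $l$ also runs from $0$ to $i_\nu$. All the weights are $O(\varepsilon)$.

Let $p_\nu(t)$ and $y_\nu(t)$ be the polynomials of degree at most $i_\nu$ that interpolate the variables of these cells at the nodes $t_j$. Use their coefficients as coordinates, and put $q_\nu(u,t)=q_\nu(u)+tg_\nu^\top h$. The cell equations say that

$$p_\nu(t)q_\nu(u,t)-y_\nu(t)\equiv0,\qquad p_\nu(t)y_\nu(t)-5q_\nu(u,t)\equiv0\tag{5.2}$$

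modulo $\prod_j(t-t_j)$. We take the coefficients of the remainders as the equations. By Lagrange's formula, the rows belonging to $h$, after division by $-\varepsilon^4$, are

$$\sum_\nu s_\nu g_\nu\,[t^{i_\nu}]\,p_\nu(t)=0,\tag{5.3}$$

where $[t^i]$ extracts the coefficient of $t^i$.

As $\varepsilon\to0$, the coefficients of this system converge. The limit consists of the unchanged equations of Section 4, equations (5.2) modulo $t^{i_\nu+1}$, and (5.3). Denote its Newton map by $\mathcal N_0$.

*The limiting iteration.* Call the old variables, together with all the $p_\nu(0),y_\nu(0)$, the *leading variables*. They evolve independently of the rest. They have an attracting cycle on which each pair $p_\nu(0),y_\nu(0)$ follows its regime. The coefficients of $p_\nu,y_\nu$ obey (2.2), expanded in powers of $t$.

Given a phase $k$ and a history $(h_{k-2P},\dots,h_k)$, define the *generated state* as follows. The leading variables are at phase $k$ of their cycle, $h=h_k$, and $p_\nu,y_\nu$ are the Taylor polynomials produced by the inputs with this history. By Section 2, any orbit whose leading variables are on the cycle is, after $2P$ steps, generated by its own history.

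At a generated state, the Newton equations other than (5.3) determine the remaining variables uniquely for any choice of $h_{k+1}$. The result is the state generated by the updated history, and (5.3) becomes $f_{k+1}=0$. By (2.8), this has exactly one solution $h_{k+1}$. Hence generated states are regular. After one step from such a state $\zeta_k^k=\xi_k$, and whenever this equality holds, $\xi_{k+1}=\Phi(\xi_k)$.

Let $\mathcal S$ be the set of states generated, at all phases, by histories with

$$\xi_k\in\hat K,\qquad\zeta_k^k=\xi_k,\qquad\|h_j\|\le R\quad(k-2P\le j\le k).$$

Take $R$ strictly larger than the norm of every $h_{k+1}$ that (2.8) produces from $\xi_k=\zeta_k^k\in\hat K$. Then $\mathcal S$ is compact and forward invariant, and on it

$$Lz\in K,\qquad L\mathcal N_0^T(z)=\tilde\Psi(Lz).\tag{5.4}$$

For $R$ sufficiently large there is also a continuous $\iota:K\to\mathcal S$ with $L\iota=\mathrm{id}$. To obtain it, fix $\xi^2,\dots,\xi^T$, take phase zero and $\zeta^0=\xi$, and set the rest of the history to zero.

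*The trap.* Consider a point near $\mathcal S$ whose leading variables lie exactly on their cycle. Its orbit stays near an orbit in $\mathcal S$ for $2P+1$ steps. After these steps it is generated by its history and satisfies $\zeta_k^k=\xi_k$. The inequalities defining $\mathcal S$ hold because $\Phi(\hat K)\subset\operatorname{int}\hat K$ and the choice of $R$ was strict. Thus the orbit has entered $\mathcal S$.

Write $\Delta(z)=\operatorname{dist}(z,\mathcal S)$, and let $\Delta_0(z)$ be the distance of the leading variables from their cycle. Comparing $z$ with the point obtained by moving its leading variables onto the cycle, we find that, near $\mathcal S$,

$$\Delta(\mathcal N_0^{2P+1}z)\le C\Delta_0(z)\le C\Delta(z).$$

The quantity $\Delta_0$ decreases exponentially along orbits. By induction, orbits starting sufficiently near $\mathcal S$ remain near it and satisfy

$$\Delta(\mathcal N_0^jz)\le C'\theta^j\Delta(z),\qquad\theta<1.$$

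Choose $J\ge2$ with $C'\theta^J\le1/2$, and put $E=\sum_{j=0}^{J-1}\Delta\circ\mathcal N_0^j$. Near $\mathcal S$,

$$\Delta\le E\le C''\Delta,\qquad E\circ\mathcal N_0\le E-\Delta/2.$$

Small sublevel sets of $E$ are therefore traps containing $\mathcal S$. On a sufficiently small one, (5.4) implies (5.1). Moreover, $\|\mathcal N_0z-z\|$ is bounded away from zero there, since the leading variables change phase.

These are strict conditions on a compact set, so they persist for small $\varepsilon>0$. By (a) and (b), they hold for a system (1.2), in which we again use the original affine coordinates. Apply Lemma 1 with small $\rho$, replacing $L$ by $L\pi$ and $\iota$ by $\jmath\iota$. Finally, perturb the matrix of the normalized problem within the open dense set of non-degenerate problems. Since a regular root is a fixed point of $\mathcal N$, the trap contains no root. $\square$

**Corollary.** *There is a non-empty open set of non-degenerate normalized problems, each having a trap $\Omega$ that contains $\mathcal N(z_c)$, an integer $T\ge1$, and a continuous surjection $\vartheta:\Omega\to\mathbb R/2\pi\mathbb Z$ such that*

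$$\vartheta\circ\mathcal N^T=2\vartheta.$$

*In particular, $\mathcal N$ has positive topological entropy on $\Omega$.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, and apply Theorem 2 with

$$K=\{1/2\le|\xi|\le2\},\qquad\Psi(\xi)=\xi^2/\max(|\xi|^2,1/16),\qquad\delta=1/10.$$

Put $\vartheta_0(z)=\arg Lz$. By (5.1), $\vartheta_0\circ\mathcal N^T=2\vartheta_0+g$ for a bounded continuous real function $g$. Following the usual construction for expanding maps [15], put

$$\vartheta=\vartheta_0+\sum_{j\ge0}2^{-j-1}g\circ\mathcal N^{jT}.$$

This function is continuous and satisfies the required identity. Its composition with $\iota$ has degree one on the unit circle, so it is surjective. Thus $\mathcal N^T$ has the doubling map as a factor, and the entropy of $\mathcal N$ is at least $T^{-1}\ln2$. $\square$

No attempt has been made to minimize the period or the dimensions, and the smallest $m$ for which Theorem 1 holds is not determined here. The results concern unit steps and, by continuity, nearby steps. They make no assertion about strongly damped iterations or about the versions in [3] that use a ratio test.

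## REFERENCES

1. KOJIMA M., MIZUNO S. and YOSHISE A., A primal-dual interior point algorithm for linear programming. In: MEGIDDO N. (Ed.), *Progress in Mathematical Programming: Interior-Point and Related Methods*, 29–47. Springer, New York, 1989.

2. MONTEIRO R.D.C., ADLER I. and RESENDE M.G.C., A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Math. Oper. Res.* **15**, 191–214, 1990.

3. EVTUSHENKO Yu.G., ZHADAN V.G. and CHERENKOV A.P., The use of Newton's method for linear programming. *Comput. Maths. Math. Phys.* **35**, 673–686, 1995.

4. BARNA B., Über die Divergenzpunkte des Newtonschen Verfahrens zur Bestimmung von Wurzeln algebraischer Gleichungen, I–III. *Publ. Math. Debrecen* **3**, 1953; **4**, 1956; **8**, 1961.

5. McMULLEN C., Families of rational maps and iterative root-finding algorithms. *Ann. Math.* **125**, 467–493, 1987.

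6. REINKE B., SCHLEICHER D. and STOLL M., The Weierstrass root finder is not generally convergent. arXiv:2004.04777, 2020.

7. GRABBEL T., SRKALOVIC N. and SCHLEICHER D., The Ehrlich–Aberth root finder is not generally convergent. arXiv:2611.02143, 2026.

8. HUBBARD J.H. and PAPADOPOL P., Newton's method applied to two quadratic equations in $\mathbb C^2$ viewed as a global dynamical system. *Mem. Amer. Math. Soc.* **191**, No. 891, 2008.

9. CASTILLO I. and BARNES E.R., Chaotic behavior of the affine scaling algorithm for linear programming. *SIAM J. Optim.* **11**, 781–795, 2000.

10. BRUIN H., FOKKINK R., GU G. and ROOS K., On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization. arXiv:1409.6108, 2014.

11. OTT E., GREBOGI C. and YORKE J.A., Controlling chaos. *Phys. Rev. Lett.* **64**, 1196–1199, 1990.

12. BOYD S. and CHUA L.O., Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* **32**, 1150–1161, 1985.

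13. SMALE S., On the differential equations of species in competition. *J. Math. Biol.* **3**, 5–7, 1976.

14. SONTAG E.D., *Mathematical Control Theory: Deterministic Finite Dimensional Systems*, 2nd edn. Springer, New York, 1998.

15. KATOK A. and HASSELBLATT B., *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, Cambridge, 1995.
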